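\documentclass[preprint,amsmath,amssymb]{revtex4}

\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\fl}{\lfloor\nu\rfloor}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\qed}{\hfill\rule{.07in}{.1in}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Canard cascades and a parity rule at the spiking threshold of a three time scale neuronal model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the rescaled singular limit $\bar x'=-\bar y+\bar x^2$, $\bar y'=\bar x-\bar z$, $\bar z'=\bar\mu+a\bar x+b\bar z$, with $-b>a>0$, of the three time scale model of Jalics, Krupa and Rotstein. At one value $\bar\mu_0$, the trajectory that continues the super-slow manifold is a polynomial canard. We ask what this trajectory does just below $\bar\mu_0$, assuming that $\nu=-a/(a+b)$ is not an integer. If $\fl$ is even, it makes exactly one small oscillation and spikes. If $\fl$ is odd, it begins with a cascade of $\log_2\log\log(1/(\bar\mu_0-\bar\mu))+O(1)$ loops, the height of each being comparable to the square root of the height of the one before. In the odd case we also prove two opposite outcomes. If $|b|$ is large, depending on $\nu$, the trajectory is trapped and never spikes. If $|b|$ is small, depending on $\nu$, there are infinitely many singular canards, and the closure of their parameter values contains a Cantor set in every left neighborhood of $\bar\mu_0$. The spiking and trapping statements persist, at fixed $\bar\mu$, when the singular parameter is positive and sufficiently small.
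\end{abstract}

\maketitle

\textbf{A neuron model that passes from mixed-mode oscillations to regular spiking is expected to lose its small oscillations one at a time, until only one is left. We test this expectation in the singular limit of a three time scale model whose threshold solution is explicit. Outside a countable set of resonances, it holds or fails according to the parity of an integer computed from two coefficients. When it fails, the number of small oscillations tends to infinity at the threshold, and in part of the parameter range the threshold is a limit of Cantor sets of transitions.}

\section{Introduction}

Mixed-mode oscillations (MMOs) alternate spikes with small oscillations. In systems with several time scales, the number of small oscillations typically changes at canards, which are trajectories passing from an attracting to a repelling slow manifold \cite{Review}. Jalics, Krupa and Rotstein \cite{JKR} derived a three time scale system for such patterns from a model of a neuron in the entorhinal cortex. In their system, trajectories returning from a spike collect on a one dimensional super-slow manifold. In the singular limit its continuation through the fold region is a single \emph{special solution} of a quadratic system, with coefficients $a,b$ and control parameter $\bar\mu$.

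They found that the special solution is a polynomial canard at an explicit value $\bar\mu_0$. They proposed that this is the only singular canard and that it marks the transition from MMOs to spiking. They also expected canard values to be isolated, and the number of small oscillations to change in unit steps along a sequence of secondary canards. In their simulations, the last pattern before pure spiking has one small oscillation per spike.

We ask whether this last pattern is forced. \emph{After the special solution falls back from the polynomial canard, must it spike on its next attempt?} The answer depends on
\[
\nu=-\frac{a}{a+b}>0,
\]
which we assume is not an integer. For $\bar\mu$ slightly below $\bar\mu_0$ we prove the following.
\begin{enumerate}
\item If $\fl$ is even, the answer is yes. If $\fl$ is odd, the solution falls back again and again, in a cascade whose length diverges like a triple logarithm as $\bar\mu\to\bar\mu_0$ (Theorem \ref{thm-parity}).
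\item If $\fl$ is odd and $|b|$ is large for the given $\nu$, the solution never spikes (Theorem \ref{thm-trap}).
\item If $\fl$ is odd and $|b|$ is small for the given $\nu$, cascades can follow one another according to a full shift. The singular canard values then accumulate on a Cantor set, and the number of oscillations before a spike is not monotone in $\bar\mu$ (Theorem \ref{thm-cantor}).
\end{enumerate}
The numerical example in \cite{JKR} has $\nu\approx0.83$, so the first result agrees with the pattern seen there. The first odd range is $1/2<-a/b<2/3$, close to their value $-a/b\approx0.45$.

Up to signs, the quadratic system is the case $B=0$ of Guckenheimer's normal form for singular Hopf bifurcation \cite{G08}. Its bifurcations were catalogued, largely numerically, in \cite{GM}. Related Shilnikov orbits were computed in \cite{GL}, and Kristiansen \cite{Kri} constructed the canard cycles that grow from a singular Hopf point. Small oscillations in other three time scale systems are analyzed in \cite{KPK08,LRV,KPK22}. We have not found the cascade, or the resulting structure of the canard values, in this literature.

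Three of our tools have clear precedents. The Hermite equation that produces the parity also counts rotations about a canard of a folded node \cite{Benoit,SW,W05}. A square-root relation between entry and exit points, caused by the crossing of two eigenvalues, was found by Kaklamanos, Kuehn, Popovi\'c and Sensi \cite[Sec.~3.2]{KKPS}; the leading term of our return map is of that type. To iterate it, we need the side on which the solution leaves, the fast return, and error bounds that are uniform in $b$. Finally, we use the method of following paths through a topological horseshoe \cite{KY,PZ}.

The paper is organized as follows. Section \ref{sec-model} introduces coordinates in which the polynomial canard is an axis. Section \ref{sec-analysis} computes a return map for large loops, derives the three theorems from it, and draws consequences for positive values of the singular parameter. Section \ref{sec-disc} describes what remains open.

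\section{The model}\label{sec-model}

\subsection{Model equations}

The model of \cite{JKR} is
\begin{equation}\label{eq-full}
\hat x'=-\hat y+\hat x^2+D_1\hat x^3,\qquad
\hat y'=\eps^2(\hat x-\hat z),\qquad
\hat z'=\eps(\mu+a\hat x+b\hat z),
\end{equation}
with $-b>a>0$. Put $(\hat x,\hat y,\hat z,\mu)=(\eps\bar x,\eps^2\bar y,\eps\bar z,\eps\bar\mu)$ and let $\bar t$ be $\eps$ times the original time. Then
\begin{equation}\label{eq-resc}
\bar x'=-\bar y+\bar x^2+\eps D_1\bar x^3,\qquad
\bar y'=\bar x-\bar z,\qquad
\bar z'=\bar\mu+a\bar x+b\bar z .
\end{equation}
We recall two facts from \cite[Secs.~III\,E, III\,F]{JKR}. For $\eps=0$ and each $\bar\mu$ there is exactly one orbit, the special solution, along which $\bar x\to-\infty$ at an algebraic rate as $\bar t\to-\infty$. For fixed $\bar\mu$ and small $\eps>0$, the trajectory continuing the super-slow manifold $S_{1D,\eps}$ stays in $\bar x<0$ until it meets a fixed section $\bar y=\mathrm{const}\gg1$, and it meets this section at distance $O(\eps)$ from the special solution. Until Section \ref{sec-eps} we take $\eps=0$.

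\subsection{Coordinates adapted to the polynomial canard}

Let
\[
\alpha=\frac{a+b}{2b},\qquad
\bar\mu_0=-\frac{a(a+b)}{2b^2},\qquad
c=|b|\sqrt{\frac{1+\nu}{2}},\qquad
\delta=\frac{\bar\mu-\bar\mu_0}{\alpha^2}.
\]
The substitution
\[
t=\sqrt\alpha\,\bar t,\qquad x=\frac{\bar x}{\sqrt\alpha},\qquad
v=\frac{\bar x^2-\bar y}{\alpha}-1,\qquad q=\frac{\bar z+(a/b)\bar x}{\alpha^{3/2}}
\]
turns \eqref{eq-resc} into
\begin{equation}\label{eq-main}
x'=1+v,\qquad v'=2xv+q,\qquad q'=\delta-2\nu v-2cq .
\end{equation}
The pair $(\nu,c)$ ranges over the whole positive quadrant. We write $\gamma_\delta$ for the special solution. The polynomial canard $\gamma_0$ is the axis $v=q=0$. The last two equations are linear in $(v,q)$, so a solution exists as long as $x$ stays bounded.

We also use
\[
s=x+c,\qquad y=x^2-v,\qquad z=q+2\nu x ,
\]
for which
\begin{equation}\label{eq-yz}
y'=2x-q,\qquad z'=\delta+2\nu-2cq .
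\end{equation}
Throughout, $\nu>0$ is not an integer and $|\delta|\le1$. Constants $C$ and symbols $O(\cdot)$ depend only on $\nu$. A subscript $c$ allows dependence on $c$ as well.

\subsection{Spikes, loops and canards}

A constant $R=R(\nu)\ge4\nu+4$ will be fixed in Lemma \ref{lem-herm}. We say that a solution \emph{spikes} if it enters the open set
\[
\cS=\{x>R,\ v>1/4,\ q+xv>0\}.
\]

\begin{lem}\label{lem-spike}
The set $\cS$ is forward invariant, and in it $x$ increases to $+\infty$ in finite time. If $\delta=0$, a solution with $x>R$, $v>0$ and $q+xv>0$ keeps these properties and spikes.
\end{lem}
{\bf Proof}
Where $q+xv=0$ we have $(q+xv)'=\delta+v(x^2+2cx+1+v-2\nu)$, which is positive in both situations. Where $q+xv>0$ we have $v'>xv$. This proves invariance and shows that $v$ cannot stay below $1/4$. In $\cS$ we have $dv/dx>x/5$, so $x'\ge x^2/10-\mathrm{const}$. \qed

We call $\gamma_\delta$ a \emph{singular canard}, and $\delta$ a \emph{canard value}, if $x\to+\infty$ as $t\to+\infty$ while $v$ and $q$ stay bounded. Then $\bar x/\sqrt{\bar y}\to1$ and $\bar z/\sqrt{\bar y}\to-a/b$. Hence the solution lies on the normally repelling manifold $M^r_{2D}$ of \cite[Sec.~III\,G]{JKR}, and it is a singular canard in the sense of that paper. A solution that spikes or stays bounded is not a canard in either sense.

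A \emph{loop} is a crossing of the plane $x=0$ with $x'<0$. Its \emph{height} is $Y=\sqrt{-v}$. We work on the section
\[
\cB=\{x=0,\ v=-Y^2,\ Y\ge2,\ 0\le q\le4\nu Y\}
\]
with coordinates $(Y,q)$. We write $\cB[Y',Y'']$ for the part with $Y'\le Y\le Y''$, and $P_\delta$ for the map that takes a loop to the next one, where there is one.

In the orbit segments constructed below, every loop is preceded by one maximum of $x$ and followed by one minimum. These are nondegenerate, and $x$ has no other critical points. Thus the number of loops is the rotation type of \cite{JKR}. All zeros of $x$ on these segments are simple, so $P_\delta(p)$ is continuous in $(p,\delta)$ wherever we use it.

\section{Analysis of the threshold}\label{sec-analysis}

\subsection{Outline of the argument}

For small $\delta<0$, the special solution follows the axis up to $x\approx\sqrt{\log(1/|\delta|)}$ and falls back. After a loop of height $Y$ it lands near $x=-Y$ and approaches the axis again, but only at the rate $e^{-2ct}$. Its distance from the axis near $x=0$ is therefore roughly $e^{-2cY}$, which is much larger than $|\delta|$. This remnant of the previous loop decides the next departure. It grows like $e^{x^2}$, so the solution leaves at $x^2\approx2cY$. A Hermite function determines whether it leaves forward or backward. The next three subsections treat the three parts of this motion.

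\subsection{Passage along the axis}

\begin{lem}\label{lem-herm}
There is $R\ge4\nu+4$ such that every solution of
\begin{equation}\label{eq-herm}
\frac{dv}{ds}=2sv+q,\qquad \frac{dq}{ds}=-2\nu v
\end{equation}
with $q(-R)>0$ and $0\le v(-R)\le q(-R)/R$ satisfies
\[
\operatorname{sign}v(R)=(-1)^{\fl},\qquad -\frac{2\nu}{R}<\frac{q(R)}{v(R)}<-\frac{\nu}{2R}.
\]
\end{lem}
{\bf Proof}
The function $q$ solves Hermite's equation $q''-2sq'+2\nu q=0$. The Hermite functions satisfy $H_\beta'=2\beta H_{\beta-1}$. For non-integer $\beta$ and $s\to+\infty$,
\[
H_\beta(s)\sim(2s)^\beta,\qquad H_\beta(-s)\sim\frac{\sqrt\pi}{\Gamma(-\beta)}\,s^{-\beta-1}e^{s^2};
\]
see \cite[Ch.~10]{Leb}. Two solutions of \eqref{eq-herm} are
\[
e_1(s)=(H_{\nu-1}(-s),H_\nu(-s)),\qquad e_2(s)=(-H_{\nu-1}(s),H_\nu(s)).
\]
As $R\to\infty$, the vector $e_1(-R)$ equals $H_\nu(R)\,(O(1/R),1)$, and $e_2(-R)$ is an exponentially large multiple of $(1,O(1/R))$. Normalize $q(-R)=1$. The coefficient of $e_1$ in our solution is then $(1+o(1))/H_\nu(R)>0$, and that of $e_2$ is exponentially small, uniformly in the initial data. At $s=R$ the term $e_1$ dominates in both components. Its first component has the sign of $\Gamma(1-\nu)$, which is $(-1)^{\fl}$. The ratio of its second component to its first is $-(\nu+o(1))/R$. \qed

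\subsection{Departure from the axis}

Put $\Phi(Y)=Y^2-2\log Y$. This function increases for $Y\ge1$.

\begin{lem}\label{lem-exit}
There is $A_0=A_0(\nu)>0$ with the following property. Let a solution pass through $(x_*,v_*,q_*)$, where $A=|v_*|\in(0,A_0]$ and
\[
s_*=x_*+c\ge R,\qquad |x_*|\ge c-R,\qquad -\frac{2\nu}{s_*}\le\frac{q_*}{v_*}\le-\frac{\nu}{2s_*}.
\]
Assume either that $\delta=0$, or that $x_*\ge R$ and $|\delta|\le\nu A/2$. Put $\Lambda=x_*^2+\log(1/A)$.

(i) If $v_*>0$, then $v>0$ and $-1/2\le q/v<0$ from then on, and the solution spikes.

(ii) If $v_*<0$, then $x$ increases to a nondegenerate maximum $X\ge|x_*|$ and then decreases to a loop. This takes time $O(X)$, and on the way $v'\le-1$ whenever $|1+v|\le1/2$. The loop has a height $Y_+$ and satisfies $1\le q\le3\nu Y_+$. Moreover
\begin{align}
X^2&=\Lambda+\theta_1\log\frac{X+c}{s_*}+O(1),& \theta_1&\in[\nu/2,2\nu],\label{eq-X}\\
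\Phi(Y_+)&=X^2-\theta_2\log\frac{X+c}{R+c}+O(1),& \theta_2&\in[0,2\nu].\label{eq-Yp}
\end{align}
\end{lem}
{\bf Proof}
The ratio $r=q/v$ satisfies
\begin{equation}\label{eq-r}
r'=-2\nu-2sr-r^2+\delta/v,\qquad (\log|v|)'=2x+r .
\end{equation}
As long as $s\ge R$ (and $x\ge R$, if $\delta\ne0$), we have $-1/2\le r<0$ and $|\delta/v|\le\nu/2$. Indeed, under the second inequality $r'>0$ at $r=-1/2$ and $r'<0$ at $r=0$. If $\delta\neq0$, the first inequality makes $|v|$ increase, which preserves the second. In particular $v$ keeps its sign.

In case (i), $x'>1$. Once $x\ge1$ we have $v'\ge xv$ and $q+xv>0$. Hence the solution enters $\cS$.

In case (ii), put $w=-v$ and $E=x^2+w-\log w$. By \eqref{eq-yz} and \eqref{eq-r},
\[
E'=-r\,x' ,
\]
and initially $E=\Lambda+A$.

\emph{The rise.} While $w<1$ we have $0<x'<1$, and the inequalities
\begin{equation}\label{eq-barrier}
-2\nu/s\le r\le-\nu/(2s)
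\end{equation}
persist. At the upper bound $r'\le-\nu/2$, and the bound itself increases. At the lower bound $r'\ge3\nu/2-4\nu^2/s^2>2\nu/s^2$, which exceeds the derivative of the bound. Hence $E$ increases by $\theta\log(s/s_*)$ with $\theta\in[\nu/2,2\nu]$. Since $E>x^2$, the variable $x$ stays bounded, and so $w$ reaches $1/2$.

For $1/2\le w\le1$ we have $x^2\ge\Lambda-2$. Together with $x\ge x_*$, this gives $x>|x_*|$, and it makes $x$ as large as we wish if $A_0$ is small. Thus $w'\ge xw$, and $w$ reaches $1$. There $x$ has a nondegenerate maximum $X$ and $E=X^2+1$, which proves \eqref{eq-X}. The part with $w<1/2$ takes time at most $2(X-x_*)\le4X$. We also have $c\le X+R\le2X$.

\emph{The fall to $x=R$.} Now $w'\ge xw$, so $w>1$ and $x$ decreases. The lower bound in \eqref{eq-barrier} persists, since it is now decreasing. By \eqref{eq-r}, so does the bound
\begin{equation}\label{eq-barrier2}
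r\le-\frac{\nu}{2(X+c)} .
\end{equation}
Therefore $E$ decreases, by at most $2\nu\log((X+c)/(R+c))\le2\nu\log X$. In particular $w=O(X^2)$. Since $w'\ge w$, the solution goes from $w=1/2$ to $x=R$ in time $O(\log X)$.

\emph{The fall from $x=R$ to $x=0$.} As long as $r\ge-1$, the quantity $E$ changes here by at most $R$, so $w\ge X^2/2$. This part then takes time $O(X^{-2})$. Since $r'\ge-3\nu-1$ for $s\ge0$ and $-1\le r<0$, the ratio $r$ cannot drop from $-1/2$ to $-1$ in that time. The bound \eqref{eq-barrier2} also persists. At $x=0$ we have $E=\Phi(Y_+)$, which proves \eqref{eq-Yp}. In particular $Y_+^2=X^2+O(\log X)$.

At the loop, \eqref{eq-barrier2} gives $q\ge\nu Y_+^2/(6X)\ge1$. During the fall $q>0$, so $z'\le2\nu+1$ by \eqref{eq-yz}. At the maximum $z\le2\nu X+1$. Hence at the loop $q=z\le2\nu X+O(\log X)\le3\nu Y_+$. Finally, $|1+v|\le1/2$ occurs only where $x\ge R$, and there $v'=-(2x+r)w\le-1$. \qed

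\subsection{Return to the axis}

Let $\kappa=1/(8+16\nu)$.

\begin{lem}\label{lem-land}
There is $K_0=K_0(\nu)\ge1$ with the following property. Let $\delta=0$, and start at $t=0$ from a point of $\cB$ with $\sigma=Y-c\ge K_0$.

(i) The function $v$ has a first zero $t_1<\kappa\sigma$. On $[0,t_1]$ we have $v'\ge1$ whenever $|1+v|\le1/2$, so $x$ has exactly one critical point there, a nondegenerate minimum. There is a time $T>\kappa\sigma$ with $s(T)=-R$ such that
\[
s\le-R,\qquad q>0,\qquad 0\le v\le q/|s|\qquad\text{on }[t_1,T].
\]
On $[0,T]$ we have $-2Y\le x\le0$ and $0\le q\le8\nu Y$.

(ii) If also $\sigma\ge K_0c^{-2}$, and $\lambda=c\sigma$, then
\begin{gather*}
T=\sigma-R+O(1/c),\qquad (1+c)\,q(T)\le C\lambda^5e^{-2\kappa\lambda},\\
-C\log Y\le\log\big(e^{2cT}q(T)\big)\le2\log Y+C .
\end{gather*}
\end{lem}
{\bf Proof}
(i) Put $Z=c+\sigma/2$. Then $Y/2\le Z\le Y$ and $Y^2-Z^2\ge3\sigma Y/4$. Consider the maximal initial part of $[0,\kappa\sigma]$ on which $q\ge0$ and $y-1\ge Z^2$. On it $x'\le x^2-Z^2$ and $v'\ge2xv$. Therefore
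\begin{equation}\label{eq-tanh}
x\le-Z\tanh Zt,\qquad -v\le Y^2\operatorname{sech}^2Zt\le4Y^2e^{-2Zt}.
\end{equation}
The integral of $\max(-v,0)$ is at most $Y^2/Z\le2Y$. This gives $x\ge-2Y$ and $q\le8\nu Y$. By \eqref{eq-yz},
\[
y\ge Y^2-(4+8\nu)Y\kappa\sigma=Y^2-\sigma Y/2>Z^2+1 .
\]
Recall that $x^2=y+v$. If $|1+v|\le1/2$, then $x\le1-Z$ and $v'\ge|x|\ge1$. If $v\ge0$, then $x\le-Z$, so $s\le-\sigma/2<-R$.

While $v<0$, the equation for $q$ keeps $q$ positive for $t>0$. The ratio $u=v/q$ satisfies
\[
u'=1+2su+2\nu u^2 .
\]
For $s\le-R$ the region $0\le u\le1/|s|$ is forward invariant. Indeed, $u'=1$ at its lower edge, and $u'<0$ at its upper edge, which is increasing. In this region $q'=-(2\nu u+2c)q$, so $q$ decreases and stays positive. Hence the maximal part is all of $[0,\kappa\sigma]$.

For $1\le t\le\kappa\sigma$, \eqref{eq-tanh} gives $s\le0$. If $u<0$ there, then $u'\ge1+2\nu u^2$, and this cannot last longer than $\pi/(2\sqrt{2\nu})$. So $t_1<\kappa\sigma$ if $K_0$ is large. After $t_1$ we have $x'\ge1$, and the solution stays in the invariant region until $s=-R$. This proves (i).

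(ii) Put $\tilde q=e^{2ct}q$, so that $\tilde q'=-2\nu e^{2ct}v$. Since $2Z-2c=\sigma$, \eqref{eq-tanh} gives
\[
\tilde q(t_1)\le4\nu Y+8\nu Y^2/\sigma\le12\nu Y^2/\sigma .
\]
In the other direction, $\tilde q(t_1)\ge2\nu\int_0^{t_1}(-v)\,dt=2\nu(t_1-x(t_1))\ge\nu Y$. On $[t_1,T]$ we have $0\ge(\log\tilde q)'\ge-2\nu s'/|s|$ and $|s|\le2Y$. Thus
\begin{equation}\label{eq-qt}
\nu Y\,(R/2Y)^{2\nu}\le\tilde q\le12\nu Y^2/\sigma\qquad\text{on }[t_1,T].
\end{equation}
This proves the logarithmic bounds. The hypotheses on $\sigma$ imply
\begin{equation}\label{eq-lambda}
\lambda\ge K_0,\qquad c\le\lambda,\qquad 1/c\le\lambda,\qquad \sigma\le\lambda^2,\qquad Y\le2\lambda^2 .
\end{equation}
With $T>\kappa\sigma$, these give the stated bound on $q(T)$.

To find $T$, put $W=t-x$. Then $W'=-v$ and $(v-W^2)'=2tv+q$, so
\[
W(T)^2=Y^2+v(T)-\int_0^T(2tv+q)\,dt .
\]
We show that the last two terms are $O(Y/c)$, noting that $Y/c\ge1$. First, $v(T)=O(1)$, and
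\[
2c\int_0^Tq\,dt=q(0)-q(T)+2\nu W(T)\le8\nu Y .
\]
It remains to bound the integral of $t|v|$. On $[0,t_1]$ it is $O(1)$ by \eqref{eq-tanh}. On $[t_1,\kappa\sigma]$ we have $v\le2q/\sigma$. By \eqref{eq-qt} the integral there is $O(Y^2\sigma^{-2}c^{-2})$, which is $O(Y/c)$ because $Y/(c\sigma^2)=\sigma^{-2}+\lambda^{-1}$. On $[\kappa\sigma,T]$ we have $v\le q$, and \eqref{eq-qt} and \eqref{eq-lambda} give the bound $O(\lambda^7e^{-2\kappa\lambda})=O(1)$.

Since $W(T)=T+c+R>0$, we conclude that $T+c+R=Y+O(1/c)$. \qed

\subsection{The return map}

\begin{prop}\label{prop-map}
There are constants $K\ge\max(K_0,3)$ and $C$, depending only on $\nu$, and for each $c>0$ a constant $C_c$, with the following property. Let $p\in\cB$ have height
\[
Y\ge c+K(1+c^{-2}),
\]
and let $|\delta|\le e^{-C_cY}$.

(i) If $\fl$ is even, then $x$ has one minimum and no other critical point, and the solution spikes.

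(ii) If $\fl$ is odd, then $x$ has one minimum and one maximum, after which the solution makes a loop $P_\delta(p)$ in the interior of $\cB$. Its height $Y_+$ satisfies
\begin{gather}
|Y_+^2-2cY+c^2|\le C\log Y,\label{eq-map}\\
\Phi(Y_+)\ge2cY-c^2-2\log Y+\frac\nu2\log(1+c)-C\log(Y-c).\label{eq-fine}
\end{gather}
\end{prop}
{\bf Proof}
First let $\delta=0$. Lemma \ref{lem-land} brings the solution to $s=-R$ at time $T$. Since $\lambda\ge K$, the quantity $(1+c)q(T)$ is as small as we wish if $K$ is large.

As a function of $s$, the pair $(\tilde v,\tilde q)=e^{2ct}(v,q)$ solves \eqref{eq-herm} with the right-hand sides divided by $1+v$. By Gronwall's inequality, $|v|\le Cq(T)$ throughout $-R\le s\le R$. So $s=R$ is reached at a time
\[
T'=T+2R+O(1/c)=\sigma+R+O(1/c),
\]
and the passage is uniformly close to one of the linear passages in Lemma \ref{lem-herm}. The normalized initial data of that lemma form a compact set. Hence its conclusions hold at time $T'$, and $|\tilde v(T')|$ is comparable to $\tilde q(T)$.

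We can now apply Lemma \ref{lem-exit} with $x_*=R-c$, $s_*=R$ and $\operatorname{sign}v_*=(-1)^{\fl}$. This proves (i) and the qualitative part of (ii). Moreover,
\begin{align*}
\Lambda&=(R-c)^2+2cT'-\log\tilde q(T)+O(1)\\
&=2cY-c^2-\log\tilde q(T)+O(1).
\end{align*}
In particular $\Lambda\le Y^2+C\log Y$, and \eqref{eq-X} gives $X\le2Y$. Now \eqref{eq-map} follows from \eqref{eq-X}, \eqref{eq-Yp} and Lemma \ref{lem-land}(ii). For \eqref{eq-fine} we use the upper bound $\log\tilde q(T)\le2\log Y+C$, together with
\[
\frac{X+c}{R}\ge\frac{1+c}{R},\qquad \frac{X+c}{R+c}\le\frac{3Y}{1+c}\le3\sigma .
\]

Now fix $c$ and let $\delta\ne0$. As a reference, take the solution with $\delta=0$ and the same initial point. In case (ii), stop it just after the next loop. In case (i), stop it when $v=2$ for the first time after $T'$. In that case $1\le x'\le3$ after $T'$, and integrating $(\log v)'=2x+r$ shows that the final value of $x^2$ is $O_c(1+\log(1/A))=O_c(Y)$. It is also at least $\log(2/A)$, so the final point lies at distance at least $1/2$ inside $\cS$.

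In both cases the reference segment lasts a time $O_c(Y)$. The set where $x>0$ has duration $O_c(\sqrt Y)$, and $x=O_c(\sqrt Y)$ on it. The total variation of $x$ is $O_c(Y)$. Therefore
\[
\int\big(1+\max(x,0)+|v|\big)\,dt=O_c(Y).
\]
The difference $\Delta$ between the two solutions satisfies
\[
\Delta_1'=\Delta_2,\qquad
\Delta_2'=2(x+\Delta_1)\Delta_2+2v\Delta_1+\Delta_3,\qquad
\Delta_3'=\delta-2\nu\Delta_2-2c\Delta_3 .
\]
While $|\Delta|\le1$, this gives $|\Delta|'\le C(1+\max(x,0)+|v|)|\Delta|+|\delta|$. Hence $|\Delta|\le|\delta|e^{O_c(Y)}$, which is at most $e^{-C_cY/2}$ if $C_c$ is large.

Along the reference segment, the solution and the vector field are bounded by a polynomial in $Y$. Also $|v'|\ge1$ wherever $|1+v|\le1/2$, and the loop is a crossing with $|x'|\ge1$. So for large $C_c$ the perturbed solution has the same sequence of nondegenerate critical points. In case (i) it enters $\cS$. In case (ii) its loop lies in the interior of $\cB$, and $Y_+^2$ changes by at most $1$, which we absorb in $C$. \qed

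\subsection{The special solution and the parity rule}

\begin{lem}\label{lem-special}
Fix $c>0$ and a real number $\xi$. For small $|\delta|$, the special solution is a graph over $x\le\xi$ on which $|v|\le1/2$. Its point at $x=\xi$ depends continuously on $\delta$ and satisfies $(v,q)=\delta\,(V(\xi),Q(\xi))+o(\delta)$, where
\begin{align*}
V(x)&=\frac1{4c}\int_0^\infty e^{x\tau-\tau^2/4}\Big(1+\frac\tau{2c}\Big)^{-\nu}d\tau,\\
Q(x)&=\frac1{2c}-\frac{\nu}{4c^2}\int_0^\infty e^{x\tau-\tau^2/4}\Big(1+\frac\tau{2c}\Big)^{-\nu-1}d\tau .
\end{align*}
\end{lem}
{\bf Proof}
Use the norm $\|(v,q)\|^2=2\nu v^2+q^2$. For $x\le-c$, system \eqref{eq-main} gives $\|(v,q)\|'\le-2c\|(v,q)\|+|\delta|$. So the tube $\|(v,q)\|\le|\delta|/(2c)$ is forward invariant there. For small $\delta$ we may use $x$ as the independent variable in this tube. A subsequence of the solutions starting on the axis at $x=-n$ converges, as $n\to\infty$, to a solution in the tube on $(-\infty,-c]$. It has algebraic growth in backward time, so it is $\gamma_\delta$.

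In a small fixed tube, the Jacobian of the equations for $d(v,q)/dx$ is
\[
\begin{pmatrix}(2x-q)(1+v)^{-2}&(1+v)^{-1}\\ (2cq-2\nu-\delta)(1+v)^{-2}&-2c(1+v)^{-1}\end{pmatrix}.
\]
For $x\le-c$ and small $\delta$, it is uniformly negative definite in the inner product of our norm. Hence only one solution stays in that tube for all $x\le-c$. By compactness, this solution is continuous in $\delta$.

In the same way, the bounded family $(v,q)/\delta$ converges, as $\delta\to0$, to the unique solution of
\[
V'=2xV+Q,\qquad Q'=1-2\nu V-2cQ
\]
that is bounded on $(-\infty,-c]$. An integration by parts shows that the stated integrals give this solution. Smooth dependence on data extends the conclusions to $x=\xi$. \qed

\begin{thm}\label{thm-parity}
Let $\nu>0$ be a non-integer and let $c>0$. For small $\delta>0$, the solution $\gamma_\delta$ spikes without making a loop. For small $\delta<0$, put $L=\log(1/|\delta|)$. Then $\gamma_\delta$ makes a first loop in the interior of $\cB$. Its height $Y_1$ is continuous in $\delta$ and satisfies
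\[
Y_1^2=L+O_c(\log L).
\]

(i) If $\fl$ is even, $\gamma_\delta$ then spikes without another loop. In particular, $\delta=0$ is an isolated canard value.

(ii) If $\fl$ is odd, fix a sufficiently large $M$, depending on $\nu$ and $c$. As long as the $j$-th loop has height $Y_j\ge M$, it is followed by a lower loop with
\[
Y_{j+1}^2=2cY_j+O_c(\log Y_j).
\]
As $\delta\to0^-$, the number of these initial loops of height at least $M$ is
\[
\log_2\log\log\frac1{|\delta|}+O(1),
\]
where the last term is bounded in terms of $\nu$, $c$ and $M$.
\end{thm}
{\bf Proof}
We have $V>0$. Laplace's method, with the peak at $\tau=2x$, shows that $V\to\infty$ and $Q/V\sim-\nu/(x+c)$ as $x\to+\infty$. Fix $\xi\ge\max(R,c)$ so large that $V(\xi)>2/\nu$ and
\[
-\frac{2\nu}{\xi+c}<\frac{Q(\xi)}{V(\xi)}<-\frac{\nu}{2(\xi+c)}.
\]
By Lemma \ref{lem-special}, for small $\delta\ne0$ we can apply Lemma \ref{lem-exit} at $x_*=\xi$. Here $v_*$ has the sign of $\delta$, and $\Lambda=L+O_c(1)$. This proves the statements preceding (i).

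For small $\delta<0$ we have $Y_1\le2\sqrt L$. Hence $|\delta|=e^{-L}\le e^{-C_cY}$ for every $Y\le Y_1$, and (i) follows from Proposition \ref{prop-map}(i).

For (ii), take $M\ge16c$ so large that Proposition \ref{prop-map} applies for $Y\ge M$ and gives
\begin{equation}\label{eq-rough}
cY<Y_+^2<4cY .
\end{equation}
Then $Y_+<Y/2$. The heights decrease, so the proposition applies at every step while $Y_j\ge M$, and it gives the stated recursion. Let $Y_{n+1}$ be the first height below $M$. Iterating \eqref{eq-rough} gives
\[
2^{-n}\log\frac{Y_1}{c}\le\log\frac Mc,\qquad \log\frac M{4c}\le2^{1-n}\log\frac{Y_1}{4c}.
\]
Thus $2^n$ is comparable to $\log Y_1$, and hence to $\log L$. \qed

\subsection{Trapping for large $c$}

The leading term $Y_+^2=2cY-c^2$ of the return map has a double fixed point at $Y=c$. For large $c$, the logarithmic term in \eqref{eq-fine} stops the cascade above this point.

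\begin{thm}\label{thm-trap}
Let $\nu$ be a non-integer with $\fl$ odd, and let $c$ be sufficiently large, depending on $\nu$. Then for all sufficiently small $\delta<0$, the solution $\gamma_\delta$ is bounded in forward time and never spikes. It makes infinitely many loops, all of height greater than $c$. For all sufficiently small $|\delta|$, system \eqref{eq-main} also has a periodic orbit with one loop per period.
\end{thm}
{\bf Proof}
Let $c\ge1$, so that Proposition \ref{prop-map} applies for $Y\ge c+2K$. In terms of $\sigma=Y-c$, the right-hand side of \eqref{eq-fine} is
\[
g(\sigma)=c^2+2c\sigma-2\log(c+\sigma)+\frac\nu2\log(1+c)-C\log\sigma .
\]
For large $c$, this function increases on $\sigma\ge2K$, and
\[
g(2K)=\Phi(c+2K)-4K^2+\frac\nu2\log(1+c)-C\log2K>\Phi(c+2K).
\]
Hence $Y\ge c+2K$ implies $Y_+>c+2K$. By \eqref{eq-map}, if $M$ is large then $Y\le M$ implies $Y_+<M$. So $P_\delta$ maps the trapezoid $\cB[c+2K,M]$ into its interior whenever $|\delta|\le e^{-C_cM}$.

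For a fixed large $M$, Brouwer's theorem gives the periodic orbit. For small $\delta<0$, take $M=2\sqrt L$ instead. The trapezoid then contains the first loop of $\gamma_\delta$ in its interior, and hence contains all later loops. By compactness, the segments between loops are uniformly bounded and their durations are bounded below. \qed

\subsection{A Cantor set of transitions for small $c$}

Given $M>0$, call a loop \emph{low} if its height is at most $M$, and \emph{high} if its height is at least $2M$. We say that $\gamma_\delta$ has \emph{itinerary} $(l;n_1,n_2,\dots)$ if its complete list of loops consists of $l$ high loops, a low loop, $n_1$ high loops, a low loop, and so on. A finite itinerary ends with a low loop.

\begin{thm}\label{thm-cantor}
Let $\nu$ be a non-integer with $\fl$ odd, and let $c>0$ be sufficiently small, depending on $\nu$. There are $M>0$ and an integer $n_0\ge1$ with the following property. For every $n^*>n_0$ and all sufficiently large $l$, there is a compact interval $J_l\subset(-1,0)$ on which $\log_2\log\log(1/|\delta|)=l+O_c(1)$, such that for sequences with $n_0\le n_i\le n^*$:

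(i) every finite itinerary $(l;n_1,\dots,n_k)$, $k\ge0$, is realized by a singular canard $\gamma_\delta$ with $\delta\in J_l$, and by a spiking solution $\gamma_\delta$ for all $\delta$ in an open subinterval of $J_l$;

(ii) every infinite itinerary $(l;n_1,n_2,\dots)$ is realized by a forward bounded solution $\gamma_\delta$, where $\delta\in J_l$ is a limit of canard values.

In particular, the closure of the set of canard values contains a Cantor set in every interval $(-\eta,0)$, $\eta>0$.
\end{thm}
{\bf Proof}
Enlarge $K$ so that $\nu\kappa K>(2+2\nu)(R+1)$, and put $M=2Kc^{-2}$. For small $c$, Proposition \ref{prop-map} applies to all $Y\ge M$. It gives \eqref{eq-rough}, because $cM/\log M\to\infty$ as $c\to0$. Define intervals $I_j=[m_j,M_j]$ by
\[
m_0=4\sqrt{K/c},\qquad M_0=M,\qquad m_{j+1}=\frac{m_j^2}{4c},\qquad M_{j+1}=\frac{M_j^2}{c}.
\]
Then $m_1=2M$. For small $c$ we have $c+K\le m_0<M$ and $cm_0\le1/16$, and both sequences increase to infinity. Heights in $I_0$ are low, and heights in $I_j$ with $j\ge1$ are high.

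A \emph{path} is a continuous map $\delta\mapsto p(\delta)\in\cB$ on a compact interval. Its \emph{image} is the path $\delta\mapsto P_\delta(p(\delta))$. A path \emph{crosses} $I_j$ if its heights lie in $I_j$ and its two ends have heights $m_j$ and $M_j$, in either order. From \eqref{eq-rough} and the intermediate value theorem we get:

\medskip\noindent
(A) If a path crosses $I_{j+1}$ and $|\delta|\le e^{-C_cY}$ along it, then the image of some subpath crosses $I_j$.

\medskip
We now study $\cK=\cB[m_0,M]$, taking $\delta=0$ in Steps 1--3. Lemma \ref{lem-land}(i) applies on all of $\cK$. Let $N$ be the set of $p\in\cK$ for which $v$ has no zero after $t_1$.

\emph{Step 1: the bottom edge $Y=m_0$ lies in $N$, and its points spike.}
On $[0,\kappa\sigma]$ we have $0\le q\le8\nu Y$, so $z'\ge2\nu-16\nu cY\ge\nu$. Since $z(0)\ge0$, at time $\kappa\sigma$ we have $z>(2+2\nu)(R+1)$. At that time also $v>0$, $q>0$ and $x<0$.

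From then on, as long as $q>0$, the variable $v$ stays positive, $q$ decreases and $z$ increases. But $q=z-2\nu x$ cannot vanish while $x\le R+1$. So $x$ reaches $R+1$ with $v,q>0$. At $x=0$ we have $y=-v<0$, and for $0\le x\le R+1$ we have $y'=(2+2\nu)x-z<0$. Hence at $x=R+1$ we have $v>x^2$, and the solution is in $\cS$.

\emph{Step 2: solutions from $N$ spike or converge to the axis.}
The axis is invariant, so the zeros of $v$ are simple and $N$ is closed. By Proposition \ref{prop-map}(ii), $N$ misses the top edge $Y=M$. Spiking points of $N$ are interior points of $N$ relative to $\cK$.

Suppose that $p\in N$ does not spike. Since $x'>1$ after $t_1$, we have $x\to\infty$. By Lemma \ref{lem-spike}, $q+xv\le0$ once $x>R$. Thus, once $x>\max(R,2\nu/c)$,
\begin{equation}\label{eq-decay}
q<0,\qquad 0\le v\le|q|/x,\qquad |q|'=2\nu v-2c|q|\le-c|q| .
\end{equation}
So the solution exists for all positive time and $(v,q)\to0$.

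\emph{Step 3: solutions from just outside $N$ make an arbitrarily high loop.}
We claim that if $p\in\cK\setminus N$ is close enough to $N$, then $P_0(p)$ is defined and lies in the interior of $\cB$. We also claim that its height tends to infinity as $\dist(p,N)\to0$.

By compactness, it suffices to let $p$ tend to a point $p_0$ of the relative boundary of $N$. This point does not spike. Let $t_2$ be the second zero of $v$ for the solution from $p$, and let $x_2=x(t_2)$. Then $t_2\to\infty$ and $x_2\to\infty$ as $p\to p_0$.

Fix a time at which the solution from $p_0$ has $x>\max(R,2\nu/c)$ and $|q|<1$. From that time until $t_2$, the solution from $p$ satisfies \eqref{eq-decay}, since otherwise Lemma \ref{lem-spike} would keep $v$ positive forever. There $x'\le2$, so $q(t_2)<0$ and $|q(t_2)|\le\mathrm{const}\cdot e^{-cx_2/2}$.

After $t_2$ we have $v<0$, and $r=q/v$ decreases from $+\infty$ according to \eqref{eq-r}. As long as $|v|\le1/2$, the ratio $r$ reaches $0$ within time
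\[
\int_0^\infty\frac{dr}{2\nu+2x_2r+r^2}=O\Big(\frac{\log x_2}{x_2}\Big).
\]
It then reaches $-\nu/(2s)$ within a further time $1/(2x_2)$, since $r'\le-\nu$ on the way. Over this time $|(v,q)|$ grows by at most a fixed power of $x_2$, so it stays exponentially small. Now Lemma \ref{lem-exit}(ii) applies with $x_*\ge x_2$, and the claim follows.

\emph{Step 4: restarting a cascade.}
Fix $\rho>0$ smaller than the distance from $N$ to the top edge, and so small that Step 3 applies for $0<\dist(p,N)\le\rho$. On the compact set $\{\dist(p,N)=\rho\}$, the height of $P_0(p)$ is bounded. Choose $n_0\ge1$ such that $m_{n_0}$ exceeds this bound. Given $n^*$, choose $\rho'\in(0,\rho)$ such that the height of $P_0(p)$ exceeds $M_{n^*}$ on $\{\dist(p,N)=\rho'\}$.

The shell $\{\rho'\le\dist(p,N)\le\rho\}$ is compact. For small $|\delta|$, therefore, $P_\delta$ is defined and continuous on it, has values in $\cB$, and satisfies the same two strict inequalities. A path crossing $I_0$ has one end in $N$ and the other at distance greater than $\rho$ from $N$. So it has a subpath in the shell that joins the two boundaries. This proves:

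\medskip\noindent
(B) If a path crosses $I_0$ and $|\delta|$ is small enough along it, then for each $n$ with $n_0\le n\le n^*$ the image of some subpath crosses $I_n$.

\medskip
\emph{Step 5: ending an itinerary.}
We show:

\medskip\noindent
(C) If a path crosses $I_0$ and $|\delta|$ is small enough along it, then an open subinterval of its solutions spike without a further loop. Moreover, at least one of its solutions makes no further loop and has $x\to+\infty$ as $t\to+\infty$, with $v,q$ bounded.

\medskip
The first assertion follows from Step 1, since the bottom edge is compact and $\cS$ is open. For the second, let
\[
\cT=\{x\ge\xi,\ |v|\le1/2,\ |q|\le q_0\},\qquad q_0=\frac{\nu+2}{2c},\qquad \xi>\max(R,2q_0).
\]
In $\cT$ we have $x'\ge1/2$, and the vector field points inward on the faces $|q|=q_0$. A solution that reaches the face $v=1/2$ is in $\cS$. A solution that reaches the face $v=-1/2$ crosses it, because there $v'=q-x<0$.

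By Step 2 and the compactness of $N$, there is $\rho''\in(0,\rho)$ with the following property. If $\dist(p,N)\le\rho''$ and $|\delta|$ is small, the solution enters $\cS$ or the interior of $\cT$, with $v>-1/2$ from the first zero of $v$ until that time.

Take the subpath from the bottom edge to the first point at distance $\rho''$ from $N$. Let $U_+$ be the set of its parameters for which the solution enters $\cS$ with $v>-1/2$ since the first zero of $v$. Let $U_-$ be the set for which $v$ takes a value below $-1/2$ after its first zero. These sets are relatively open and disjoint. For small $|\delta|$, the first end lies in $U_+$ by Step 1. The other end lies in $U_-$, by Step 3 and the compactness of $\{\dist(p,N)=\rho''\}$. Hence some parameter lies in neither set. Its solution enters $\cT$ and never leaves, which proves (C).

\emph{Step 6: conclusion.}
By Theorem \ref{thm-parity}, for every large $l$ there is an interval of negative $\delta$ on which the first loop of $\gamma_\delta$ crosses $I_l$. Since $\log(m_l/4c)=2^l\log(m_0/4c)$ and $\log(M_l/c)=2^l\log(M/c)$, on this interval $\log_2\log L=l+O_c(1)$. The heights decrease along the initial cascade and are at most $2\sqrt L$. So we can apply (A) $l$ times. This gives a compact interval $J_l$ on which the first $l$ loops are high and the next one crosses $I_0$.

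For large $l$, the values of $|\delta|$ on $J_l$ are small enough for (B) and (C), and for (A) with $j<n^*$. Apply (B) with $n=n_1$, and then apply (A) $n_1$ times. We obtain a subinterval $J_l(n_1)$ on which $n_1$ further high loops are followed by a loop crossing $I_0$. Repeating this gives nested compact intervals $J_l(n_1,\dots,n_k)$. Statement (C) on these intervals proves (i).

For an infinite sequence, choose a canard value in each of the nested intervals. Any limit point of these values lies in all the intervals, so its special solution has the required itinerary. From the first low loop on, its loops lie in the shell of Step 4 or in $\cB[2M,M_{n^*}]$. Both sets are compact, so the solution is bounded. This proves (ii).

Different itineraries require different values of $\delta$. The closure of the set of canard values therefore meets $J_l$ in an uncountable compact set, and such a set contains a Cantor set. Finally, the intervals $J_l$ tend to $0$. \qed

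\medskip
The solutions in (i) have $l+1+\sum_i(n_i+1)$ loops. Since $n_0+1$ and $n_0+2$ are coprime, every sufficiently large number of loops occurs before a spike within each single $J_l$. In particular, this number is not a monotone function of $\bar\mu$ on any left neighborhood of $\bar\mu_0$.

\subsection{Consequences for $\eps>0$}\label{sec-eps}

\begin{cor}\label{cor-eps}
Fix $a$, $b$, $D_1$ and $\bar\mu$, and consider \eqref{eq-full} with $\mu=\eps\bar\mu$. Fix $\rho>0$ with $|D_1|\rho\le1/4$. The following hold for all sufficiently small $\eps>0$.

(i) Suppose that $\gamma_\delta$ is one of the spiking solutions of Theorem \ref{thm-parity} or Theorem \ref{thm-cantor}, with $n$ loops. Then the trajectory continuing $S_{1D,\eps}$ reaches $\hat x=\rho$, after crossing $\hat x=0$ downward exactly $n$ times.

(ii) Suppose that $\gamma_\delta$ is one of the trapped solutions of Theorem \ref{thm-trap}. Then that trajectory eventually stays in an $O(\eps)$ neighborhood of the origin, and it never reaches $\hat x=\rho$.
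\end{cor}
{\bf Proof}
By the second fact recalled from \cite{JKR}, the trajectory converges to $\gamma_\delta$ on compact time intervals as $\eps\to0$, and it has $\bar x<0$ before such an interval.

(i) In $\cS$ we have $x'\ge x^2/10-\mathrm{const}$, while $y'$ and $z'$ are affine functions of $(x,z)$. Taking $x$ as the independent variable shows that $y$ and $z$ grow at most like $\log x$. So $\gamma_\delta$ enters the open set
\[
\{\bar x>\xi,\ |\bar y|<\bar x^2/4,\ |\bar z|<\bar x\}
\]
for any given $\xi$. For small $\eps$ the perturbed trajectory enters it too, after the same number of transversal crossings. In this set, while $\bar x\le\rho/\eps$, system \eqref{eq-resc} gives $\bar x'\ge\bar x^2/2$, whereas $|\bar y'|+|\bar z'|$ is at most a constant times $\bar x$. For large $\xi$, the trajectory therefore stays in the set until $\bar x=\rho/\eps$.

(ii) The compact trapezoid in the proof of Theorem \ref{thm-trap} is mapped into its interior by a transversal return, and its interior contains the first loop. Both properties persist for small $\eps$. \qed

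\section{Discussion}\label{sec-disc}

The behavior next to the polynomial canard is governed by the sign of $\Gamma(1-\nu)$. In the even case, the familiar last pattern with one small oscillation occurs for every $c$. In the odd case, each return from the repelling side produces another one. These loops shrink and repeatedly follow the polynomial canard, so they differ from the growing rotations about the saddle-focus described in \cite{JKR}.

Theorem \ref{thm-cantor} shows that, under the standing assumption $-b>a>0$, the singular canard need not be unique and canard values need not be isolated. The additional canards are secondary, so this does not contradict the existence of a primary canard near $\bar\mu_0$. Theorem \ref{thm-trap} shows that the state just below the threshold need not be an MMO at all. The triple logarithm also means that long cascades occupy extremely thin parameter intervals, and we would expect simulations to show only their first few loops.

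Several questions remain open. We have not treated integer $\nu$, where the growing term in Lemma \ref{lem-herm} vanishes. For odd $\fl$ and intermediate $c$, the cascade exists but we have not determined how it ends. Corollary \ref{cor-eps} concerns one passage through the fold region at fixed $\bar\mu$. It does not address the global return, the stability of periodic MMOs, or the persistence of the Cantor set for $\eps>0$. For positive $\eps$, loop heights are limited to order $1/\eps$. This suggests that the longest cascade has about $\log_2\log(1/\eps)$ loops, but a proof would require a version of Proposition \ref{prop-map} that is uniform in $\eps$.

\end{document}
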